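\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{sectsty}
\allsectionsfont{\bfseries\sffamily}

\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\slope}{\mathrm{sl}}

\begin{document}
\begin{center}
\textsf{\textbf{\Large Cox Regression with Phantoms: Minimax Rates for Time-varying\\[.1cm] Treatments, and a Fractal Exponent in Two-stage Trials}}
\end{center}
\begin{center}
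Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A \emph{phantom} is a latent variable that affects covariates and outcomes without directly affecting treatment. In survival data it distorts hazard ratios even under randomization. We ask how well the subject-specific hazard ratios of a time-varying treatment can be estimated when the law of a time-constant phantom, the baseline hazard and the covariate process are all unknown. We assume finitely many treatment regimes, known assignment probabilities bounded away from zero, and bounded parameters. If the phantom is a latent threshold whose log-density has $s$ derivatives, then for every design the local minimax risk equals, up to constants, a measure of collinearity, and one regression estimator attains it. We evaluate this risk in two-stage trials where the second-stage log hazard ratios are commensurable and the survival ranges of the two arms overlap, but only briefly. The answer is $n^{-s/(2s+1-d)+o(1)}$, where $d\in(0,1)$ is the Hausdorff dimension of a fractal set determined by the survival curves. For a bounded multiplicative phantom with a density bounded below on some interval, it is $n^{-1/2}(\log n)^{(1-d)/2+o(1)}$. We also give a condition, valid for any number of stages, under which every hazard ratio of a period, including carry-over effects, is estimable at rate $n^{-1/2}$.
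\end{abstract}

\section{Introduction}

Patients differ in underlying health, and no list of covariates captures all of the difference. \citet{bates} call such latent variables \emph{phantoms} and ask how regression can be made to withstand them when treatment varies over time. For survival data they fit a Cox model to residualized covariates, and they show that its coefficients are the causal hazard ratios of a Cox model with a random effect. Their argument takes the random effect to be a linear combination of observed Gaussian residuals. The present work keeps this type of estimand and lets the random effect be a phantom: it is unobserved, its law is unknown, and its relation to the covariates is unrestricted. We determine what this costs.

\subsection{A motivating example}
\label{sec:example}

Suppose that a drug halves a patient's hazard while it is taken and has no lasting effect. The untreated hazard is a latent constant $U$ that varies between patients. We randomize at time $0$, randomize again at time $1$, and stop at time $1+\Delta$.

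The population hazards are misleading. If $U$ is standard exponential, then just after time $1$ the patients who had the drug die at $4/3$ times the rate of those who did not, given the same current treatment. The drug appears to do delayed harm because it kept frail patients alive.

Now let $U$ be, say, uniform on $[1,3]$, and suppose that the analyst knows neither this law nor the baseline hazard. How precisely can the factor $1/2$ be recovered? For $1/2<\Delta<1$, the answer depends on the Hausdorff dimension $d$ of the set
\[
\{y\in[0,1):\ 2^jy \bmod 1<\Delta\ \text{ for all } j\ge0\}.
\]
Table~\ref{tab} gives some values, which follow from Theorems~\ref{thm:fractal} and~\ref{thm:rootn}. As a function of $\Delta$, this dimension is a devil's staircase \citep{urbanski,nilsson}. Lengthening the second period from $2/3$ to $3/4$ leaves the minimax exponent unchanged, although the exponent climbs continuously to $1/2$ as $\Delta$ approaches $1$.

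\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
$\Delta$ & forbidden binary blocks & $d$ & threshold phantom, $s=1$ & multiplicative phantom\\
\hline
$[4/7,5/8]$ & $11$, $101$ & $0.551$ & $n^{-0.408}$ & $n^{-1/2}(\log n)^{0.224}$\\
$[2/3,3/4]$ & $11$ & $0.694$ & $n^{-0.434}$ & $n^{-1/2}(\log n)^{0.153}$\\
$[6/7,7/8]$ & $111$ & $0.879$ & $n^{-0.472}$ & $n^{-1/2}(\log n)^{0.060}$\\
$(1,\infty)$ & none & $1$ & $n^{-1/2}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\caption{\em Local minimax rates for the log hazard ratio in the example, in the two classes of Section~\ref{sec:model}. In the first three rows the exponents are rounded and hold up to $o(1)$.}
\label{tab}
\end{table}

\subsection{Related work}

Counterfactual survival curves are identified by the g-formula \citep{robins86}, and \citet{robinswasserman} showed how non-confounding latent variables can spoil parametric versions of it. The selection effect in our example is a well-known objection to hazard ratios \citep{hernan,aalen}. See \citet{fay} for its role in vaccine trials, and \citet{bifenzi} for a recent study of parametric frailty models as a remedy.

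In econometrics, our multiplicative model is called the mixed proportional hazards model. With time-constant regressors it is identified when the phantom has a finite mean \citep{elbers}. The information can nevertheless be singular \citep{hahn}, and the estimator of \citet{horowitz} converges more slowly than $n^{-1/2}$. Root-$n$ estimators exist for suitable parametric baseline hazards \citep{ridder,bijwaard}. \citet{honore} and \citet{brinch} showed that time-varying regressors aid identification. The closest result on estimation is that of \citet{hausman}, whose rank estimator reaches the root-$n$ rate with a nonparametric baseline, under conditions on the distribution of the time-varying regressors. We consider finitely many treatment paths and give matching upper and lower bounds. To our knowledge, the fractal exponents are new.

Several of our tools are borrowed. The differential equation~\eqref{eq:additive} is a form of the models of \citet{bagdonavicius} and \citet{tang}. In their transformation model, Tang et al.\ use a continuous covariate and identify the coefficients up to scale, whereas here the scale is part of the target. Iterating quantile-matching maps is the identification device of \citet{torgovitsky} and \citet{dhault} for discrete instruments. Our estimator follows the modulus-of-continuity approach of \citet{donoho}; see also \citet{armstrong}. The decomposition into full words in Appendix~\ref{app:proofs} adapts a standard argument for $\beta$-expansions \citep{parry}. Magnifying short intervals to a fixed size, as in Lemma~\ref{lem:rigid}, is a familiar technique in one-dimensional dynamics.

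\subsection{Our contribution}

Our results assume known assignment probabilities and the bounded parameter classes of Section~\ref{sec:setting}, which also introduces the estimator. Section~\ref{sec:results} contains three theorems. Theorem~\ref{thm:general} characterizes the minimax risk for smooth threshold phantoms up to constants, for any number of visits and any log-linear model of treatment history. Theorem~\ref{thm:fractal}, the main result, gives the fractal rates for both types of phantom in two-stage trials with commensurable effects and short overlap. Theorem~\ref{thm:rootn} gives a sufficient condition for the root-$n$ rate that allows the hazard ratios to depend arbitrarily on treatment history. Under that condition, a true carry-over effect can be separated from the selection of survivors at the parametric rate.

\section{What makes the problem hard?}
\label{sec:setting}

\subsection{Notation}

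We observe $n$ independent, identically distributed subjects. Times $0=t_0<\dots<t_T=\tau$ divide follow-up into periods $(t_{k-1},t_k]$. A subject whose survival time $Y$ exceeds $t_{k-1}$ has covariates $X_k$ recorded and then receives treatment $A_k$. Observation ends at $\min(Y,\tau)$.

Let $\cA$ be a finite set of regimes $a=(a_1,\dots,a_T)$, let $Y^a$ be the survival time under $a$, and put $\psi(a,t)=P(Y^a>t)$. Appendix~\ref{app:id} gives our identification conditions. They provide known, bounded inverse probability weights $W_a$ with
\begin{equation}
\label{eq:ipw}
P(Y^a\in I)=\E[W_a1\{Y\in I\}],\qquad I\subset(0,\tau].
\end{equation}
For functions of $(a,t)$ we write $\langle w,y\rangle=\sum_{a}\int_0^\tau w(a,t)y(a,t)\,dt$ and $\|w\|^2=\langle w,w\rangle$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\subsection{A Cox model with a phantom}
\label{sec:model}

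Let $\phi(a,t)\in\R^p$ be known treatment features, equal to $\phi_k(a_1,\dots,a_k)$ throughout period $k$. Examples are current treatment, cumulative dose, and indicators of whole treatment histories. We assume that $b^\top\phi$ is a function of $t$ alone only when $b=0$. With $f$ the log baseline hazard, put
\[
\Lambda(a,t)=\int_0^t\exp\{\beta^\top\phi(a,t')+f(t')\}\,dt'.
\]
A \emph{multiplicative phantom} is a latent $U>0$ with $P(Y^a>t\mid U)=e^{-U\Lambda(a,t)}$. Then
\begin{equation}
\label{eq:model}
\psi(a,t)=L(\Lambda(a,t)),
\end{equation}
where $L(x)=\E e^{-Ux}$. A log-normal $U$ gives the type of estimand found by \citet{bates}. More generally, a \emph{threshold phantom} is a latent tolerance with survival function $L$, and death occurs when $\Lambda$ reaches the tolerance. This again gives~\eqref{eq:model}, and it includes structural accelerated failure time models \citep{robinstsiatis}. In both cases we call ratios of the rates $\partial_t\Lambda$ hazard ratios. Our target is $\theta=v^\top\beta$ for a given $v\ne0$.

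Put $m(z)=\log\{-L'(L^{-1}(z))\}$. Fix a large constant $B\ge|\cA|$, and require $|\beta|\le B$, $\sup|f|\le B$ and $\psi\ge1/B$. The baseline hazard need not be smooth. We study two classes of models.
\begin{itemize}
\item $\cP_s$, for an integer $s\ge1$, has a threshold phantom with $m\in\cM_s$. Here $\cM_s$ consists of the functions on $[1/B,1]$ whose derivatives of orders $0,\dots,s$ are bounded by $B$.
\item $\cP_\fr$, the frailty class, has a multiplicative phantom with an arbitrary law on $[1/B,B]$.
\end{itemize}
In the second class $L$ is entire, it is uniformly bounded on compact sets, and $L'$ is uniformly bounded away from zero on $L^{-1}([1/B,1])\subset[0,B\log B]$. By the holomorphic inverse function theorem, $m$ therefore lies in
\[
\cM_\fr=\{m:\ |m^{(j)}|\le B_1^{j+1}j!\ \text{on }[1/B,1]\text{ for all }j\ge0\}
\]
for some $B_1$ that depends only on $B$. We write $\cM$ for whichever of $\cM_s$ and $\cM_\fr$ is in use. It is convex, symmetric and uniformly Lipschitz.

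Call a model \emph{interior} if its bounds on $\beta$, $f$, $\psi$ and, in $\cP_s$, on $m$ are strict. The \emph{local minimax risk} at a model with curves $\psi$ is
\[
R_n=\inf_{\hat\theta}\ \sup\ \E|\hat\theta-\theta|.
\]
The supremum runs over all models in the class whose curves are uniformly within $n^{-1/2}$ of $\psi$, with any covariate process and assignment rule allowed by Appendix~\ref{app:id}.

\subsection{Phantoms as a source of collinearity}

Differentiating~\eqref{eq:model} gives an additive model for the log density:
\begin{equation}
\label{eq:additive}
\log\{-\partial_t\psi(a,t)\}=\beta^\top\phi(a,t)+f(t)+m(\psi(a,t)).
\end{equation}
The phantom thus enters as an unknown function of one extra regressor, the current \emph{survival level} $\psi(a,t)$. Regimes that have reached the same level have the same mix of survivors, so adjusting for the level removes the selection effect. However, treatment may be nearly collinear with a function of time plus a function of the level. We measure this by
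\begin{equation}
\label{eq:modulus}
\omega_n(\psi)=\sup\left\{v^\top b:\ \|b^\top\phi+\dot f+\dot m(\psi)\|\le n^{-1/2},\ b\in\R^p,\ \dot f\in L^2[0,\tau],\ \dot m\in\cM\right\}.
\end{equation}
Dots mark perturbations, not derivatives. Our assumption on $\phi$ makes the feasible $b$ uniformly bounded, and $cn^{-1/2}\le\omega_n(\psi)\le C$.

\subsection{Proposed method: regression on the survival level}

Algorithm~\ref{alg} fits~\eqref{eq:additive} to binned data. If $\cM$ were $\{0\}$, it would be least squares with a fixed effect for each time bin. The second term of the objective asks the weights to be nearly orthogonal to smooth functions of the level as well. The constant $p_{\min}>0$ is chosen so that $-\partial_t\psi\ge2p_{\min}$ throughout the class.

\begin{algorithm}[h]
\caption{\em Regression on the survival level}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the data, the weights $W_a$, the contrast $v$ and the class $\cM$
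\State Split the subjects into two halves, and cut each period into $\lceil\sqrt n\,\rceil$ equal bins
\For{each regime $a$, each bin $I$ and $t\in I$}
\State $\hat z(a,t)=1-{}$first-half average of $W_a1\{Y\le\inf I\}$, clipped to $[1/B,1]$ \Comment{level}
\State $\hat p(a,t)={}$second-half average of $W_a1\{Y\in I\}/|I|$ \Comment{density}
\EndFor
\State Among functions $w$ that are constant on bins and satisfy $\langle w,\phi\rangle=v$ and $\sum_aw(a,\cdot)=0$, find
\[
\hat w=\arg\min_w\ \Big\{n^{-1/2}\|w\|+\sup_{\dot m\in\cM}\langle w,\dot m(\hat z)\rangle\Big\},\quad\text{with minimum value }\hat\omega
\]
\State \textbf{Output:} $\hat\theta=\langle\hat w,\log\max(\hat p,p_{\min})\rangle$
\end{algorithmic}
\end{algorithm}

\section{The minimax rate of Cox regression with phantoms}
\label{sec:results}

\subsection{Any design: collinearity determines the risk}

\begin{theorem}[Minimax risk for any design]
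\label{thm:general}
Assume the conditions of Appendix~\ref{app:id}. In either class, Algorithm~\ref{alg} satisfies $\E|\hat\theta-\theta|\le C\omega_n(\psi)$, with one constant $C$ for the whole class, and $R_n\le C\omega_n(\psi)$. At every interior model of $\cP_s$ we also have $R_n\ge c\,\omega_n(\psi)$ for large $n$.
\end{theorem}

The upper bound explains the algorithm, so we prove it here. All other proofs are in Appendix~\ref{app:proofs}.

\medskip
\begin{proof}
First, for any level function $z$ with values in $[1/B,1]$,
\begin{equation}
\label{eq:compare}
\omega_n(z)\le\left(1+C\sqrt n\,\|z-\psi\|_\infty\right)\omega_n(\psi).
\end{equation}
Indeed, $\cM$ is uniformly Lipschitz, so a triple that is feasible for $z$ becomes feasible for $\psi$ after division by the factor in parentheses. Put $K=\sqrt n\|\hat z-\psi\|_\infty$. The curves are Lipschitz, and the functions $W_a1\{Y\le t\}$ form a bounded VC class. Hence $\E K^2\le C$ \citep[Theorem 2.14.1]{vdvw}.

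Next we show that $\hat\omega\le\omega_n(\hat z)$. The set $\mathcal C=\{\delta+\dot m(\hat z):\|\delta\|\le n^{-1/2},\ \dot m\in\cM\}$ is a convex symmetric neighborhood of zero. The linear functional $b^\top\phi+\dot f\mapsto v^\top b$ is at most $\omega_n(\hat z)$ on the part of its domain that lies in $\mathcal C$. By the Hahn--Banach theorem, it extends to a functional $\langle w,\cdot\rangle$ with the same bound on all of $\mathcal C$. This $w$ meets the two linear constraints, and its objective is $\sup_{\mathcal C}\langle w,\cdot\rangle\le\omega_n(\hat z)$. Averaging $w$ over bins preserves the constraints and does not increase the objective.

Finally, condition on the first half of the sample, and let $\bar p=\E\hat p$. Let $\bar f$ be the logarithm of the bin average of $e^f$. By~\eqref{eq:additive} and Taylor's theorem,
\[
\log\max(\hat p,p_{\min})=\beta^\top\phi+\bar f+m(\hat z)+\frac{\hat p-\bar p}{\bar p}+O\left(Kn^{-1/2}+(\hat p-\bar p)^2\right).
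\]
Take the inner product with $\hat w$. The first two terms give $\theta$, and the third gives at most $\hat\omega$ in absolute value. The fourth gives a centered average of $\sum_aW_a1\{Y\le\tau\}\hat w(a,Y)/\bar p(a,Y)$, whose variance is at most $C\|\hat w\|^2/n$ by~\eqref{eq:ipw}. Also $\E(\hat p-\bar p)^2\le C/(n|I|)\le Cn^{-1/2}$ on every bin. Since $n^{-1/2}\|\hat w\|\le\hat\omega$,
\begin{equation}
\label{eq:conditional}
\E\big[\,|\hat\theta-\theta|\ \big|\ \text{first half}\,\big]\le C(1+K)\hat\omega\le C(1+K)^2\omega_n(\psi).
\end{equation}
Taking expectations proves the first claim. The bound on $R_n$ follows from another use of~\eqref{eq:compare}.
\end{proof}

When $\beta=0$ all the curves coincide, so $\dot m(\psi)$ is a function of time and $\omega_n=O(n^{-1/2})$. The estimator is therefore root-$n$ consistent under the null in every design, and there is no null paradox.

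\subsection{Matching times across regimes}
\label{sec:matching}

To evaluate $\omega_n$, fix a period. Let $u\in[0,1]$ be the fraction of its cumulative baseline hazard that has elapsed. On this clock, $\Lambda(a,\cdot)$ is a line
\[
\ell_a(u)=x_a+r_au,
\]
and $r_a/r_{a'}$ is the hazard ratio of $a$ to $a'$ in the period. A \emph{move} from $a$ to $a'$ sends $u$ to the time $u'$ with $\ell_{a'}(u')=\ell_a(u)$, provided that both times lie in $[0,1]$. Moves match equal survival levels, so they can be read from the curves. They are of two kinds.

If $x_a=x_{a'}$, as happens when the regimes share their past, the move multiplies $u$ by $r_a/r_{a'}$. Let $\Gamma$ be the multiplicative group generated by all such ratios.

If $x_a<x_{a'}$, the move is $u\mapsto\lambda(u-u_0)$ on $[u_0,u_1]$, where
\begin{equation}
\label{eq:overlap}
\lambda=\frac{r_a}{r_{a'}},\qquad u_0=\frac{x_{a'}-x_a}{r_a},\qquad u_1=\min\left(1,\ u_0+\frac1\lambda\right).
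\end{equation}
The survival ranges of the two regimes overlap when $u_0<u_1$.

\subsection{Two-stage trials}

Let $T=2$, and let the first treatment take two values, which define two arms. Each arm may have any finite number of second treatments. We work in the second period and make two assumptions.
\begin{itemize}
\item[(S1)] \emph{Commensurable effects.} The first treatment has an effect in the first period, and $\Gamma=\{\rho^j:j\in\mathbb Z\}$ for some $\rho>1$.
\item[(S2)] \emph{Short overlap.} Take a regime with the largest $r_a$ from each arm, and define $\lambda,u_0,u_1$ from this pair by~\eqref{eq:overlap}. Then $u_0<u_1<\rho u_0$.
\end{itemize}
The condition on $\Gamma$ holds if a binary second treatment has the same nonzero effect in both arms, as in a Cox model with main effects only. It also holds if only one arm is re-randomized, between two treatments with different effects.

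Define a map $S:[u_0,u_1)\to[u_0,\rho u_0)$ by $S(u)=\rho^j\lambda(u-u_0)$, where $j$ is the unique integer that puts the result in $[u_0,\rho u_0)$, and set $S(u_0)=u_0$. Let
\[
\cK=\{u\in[u_0,u_1):\ \text{every iterate of $u$ under $S$ is less than }u_1\},\qquad d=\dim_H\cK.
\]
In Section~\ref{sec:example} we have $\rho=2$, $\lambda=u_1=1$ and $u_0=1/(2\Delta)$. In the variable $y=\Delta u$, the map $S$ is the first return of $y\mapsto2y\bmod1$ to $[1/2,1)$.

\begin{theorem}[Fractal rates in two-stage trials]
\label{thm:fractal}
Assume the conditions of Appendix~\ref{app:id}, and consider an interior model satisfying (S1) and (S2). Let $\theta=\log(r_a/r_{a'})$ be a second-period log hazard ratio. Suppose either that $\theta\ne0$, or that $a$ and $a'$ lie in different arms and $\phi_2$ includes an indicator of the first treatment. Then $0<d<1$, and the following hold.
\begin{itemize}
\item[(i)] In the class $\cP_s$,
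\[
R_n=n^{-\frac{s}{2s+1-d}+o(1)}.
\]
\item[(ii)] In the class $\cP_\fr$, if the law of $U$ dominates a positive multiple of Lebesgue measure on some interval,
\[
R_n=n^{-1/2}(\log n)^{\frac{1-d}{2}+o(1)}.
\]
\end{itemize}
Algorithm~\ref{alg} attains both rates without knowledge of $d$ or $\cK$.
\end{theorem}

\paragraph{Why does a dimension appear?}
Comparing two log densities at the same level cancels $m$, and comparing them at the same time cancels $f$. A chain of such comparisons leaves nuisance terms only at its two ends. These become negligible if the chain can be continued indefinitely, which is possible from the points of $\cK$. At bandwidth $\epsilon$, the useful deaths are therefore those within $\epsilon$ of $\cK$ and its images, and there are about $n\epsilon^{1-d}$ of them. Balancing the standard error $(n\epsilon^{1-d})^{-1/2}$ against the bias $\epsilon^s$ gives (i). A Laplace transform is analytic, so its effective bandwidth is about $1/\log n$, which gives (ii).

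\subsection{Root-$n$ estimation of carry-over effects}

With a longer overlap or a finer group $\Gamma$, every chain can be continued. The next result allows any $T$ and any features $\phi$, including a separate hazard ratio for every treatment history.

\begin{theorem}[Root-$n$ rate for all hazard ratios of a period]
\label{thm:rootn}
Assume the conditions of Appendix~\ref{app:id}, and fix a model in either class and a period. Suppose that the intervals $(x_a,x_a+r_a)$, $a\in\cA$, have a connected union. Suppose also that, for some pair with $x_a<x_{a'}$, the group $\Gamma$ contains a number $\rho$ with $1<\rho<u_1/u_0$. Then, for every log hazard ratio $\theta$ of that period, $\omega_n(\psi)\le Cn^{-1/2}$, and Algorithm~\ref{alg} has risk $O(n^{-1/2})$.
\end{theorem}

If the second-stage log hazard ratios in the two arms of a two-stage trial have an irrational ratio, then $\Gamma$ is dense, and any overlap suffices. The local rate thus depends on the arithmetic of the treatment effects. The constant in Theorem~\ref{thm:rootn} depends on the model.

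\subsection{Confidence intervals}

By~\eqref{eq:conditional}, $\E[|\hat\theta-\theta|/\hat\omega]\le C$ over the whole class. Markov's inequality shows that $\hat\theta\pm C\hat\omega/\gamma$ covers $\theta$ with probability at least $1-\gamma$, and its expected length is $O(\omega_n(\psi))$. This interval is conservative, but it does not require knowing which of the above cases applies.

\section{Discussion}

A time-constant phantom adds one nonparametric regressor to a Cox model, and the price of not knowing its law is the collinearity between that regressor and treatment. The investigator has some control over this collinearity through the timing of re-randomization and the length of follow-up.

The results have several limits. The phantom does not change over time or modify the treatment effect, and the only censoring is at $\tau$. The lower bounds use trials without covariates, so further assumptions linking covariates to the phantom could improve the rates. We obtain rates of convergence, but not efficient constants or limiting distributions. Finally, Theorem~\ref{thm:general} covers every design, but we have not evaluated $\omega_n$ in all of them. The remaining cases include the boundary $u_1=\rho u_0$, arms with no overlap, and non-null trials with three or more stages that fail the condition of Theorem~\ref{thm:rootn}.

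\appendix

\section{Identification conditions}
\label{app:id}

For every $a\in\cA$ we assume the following.
\begin{enumerate}
\item \emph{Consistency.} If a subject's treatments agree with $a$ at all visits before $\min(Y,t_k)$, then $Y$ and $Y^a$ are either equal or both greater than $t_k$.
\item \emph{Sequential randomization.} Among subjects alive at $t_{k-1}$ who have followed $a$ so far, $A_k$ is independent of $Y^a$ given the observed past.
\item \emph{Known positive probabilities.} For these subjects, the probability $\pi_k$ that $A_k=a_k$ given the observed past is known and is at least $1/B$.
\end{enumerate}
Under these conditions, iterated expectations give~\eqref{eq:ipw} with $W_a=\prod_{k:\,t_{k-1}<Y}1\{A_k=a_k\}/\pi_k\le B^T$. The covariates may depend on the phantom and on past treatment in any way.

\section{Proofs}
\label{app:proofs}

Let $(b,\dot f,\dot m)$ be feasible in~\eqref{eq:modulus}, and write $\delta=b^\top\phi+\dot f+\dot m(\psi)$. Replacing $\dot f$ by minus the average over $a$ of $b^\top\phi+\dot m(\psi)$ cannot increase $\|\delta\|$. We always make this choice. Then $b$, $\dot f$ and $\delta$ are uniformly bounded.

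\subsection{The general lower bound}

\begin{lemma}
\label{lem:twopoint}
Let $(\beta,f,m)$ be an interior model with curves $\psi$. There is $\kappa>0$ such that the following holds for large $n$. If $(\tilde\beta,\tilde f,\tilde m)$ satisfies the restrictions of the class on these three parameters, and
\[
\tilde\delta=(\tilde\beta-\beta)^\top\phi+(\tilde f-f)+(\tilde m-m)(\psi)
\]
has $\|\tilde\delta\|\le\kappa n^{-1/2}$, then $R_n\ge c\,|v^\top(\tilde\beta-\beta)|$.
\end{lemma}

\begin{proof}
Let $\tilde\psi$ solve~\eqref{eq:additive} with the new parameters and initial value $1$. As long as $\tilde\psi\ge1/B$,
\[
\log(\partial_t\tilde\psi/\partial_t\psi)=\tilde\delta+\tilde m(\tilde\psi)-\tilde m(\psi).
\]
Both derivatives are bounded, so $|\partial_t\tilde\psi-\partial_t\psi|\le C(|\tilde\delta|+|\tilde\psi-\psi|)$. Gr\"onwall's inequality gives
\[
\|\tilde\psi-\psi\|_\infty+\|\partial_t\tilde\psi-\partial_t\psi\|\le C\kappa n^{-1/2}.
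\]
For small $\kappa$, the new curves therefore stay above $1/B$ and lie in the neighborhood that defines $R_n$.

Consider a trial without covariates in which the regime is drawn uniformly from $\cA$. Given the regime, the outcome has density $-\partial_t\psi$ on $(0,\tau]$ and is censored with probability $\psi(a,\tau)$. Both are bounded below, so the squared Hellinger distance between the two laws of one subject is at most $C\kappa^2/n$. For small $\kappa$, the two laws of the sample are within total variation distance $1/2$. Le Cam's two-point inequality gives the claim.
\end{proof}

\begin{proof} (Theorem~\ref{thm:general}, lower bound)\quad
Choose a feasible triple with $v^\top b\ge\omega_n(\psi)/2$. For a small constant $\kappa$, the parameters $(\beta,f,m)+\kappa(b,\dot f,\dot m)$ satisfy the restrictions of $\cP_s$. Apply Lemma~\ref{lem:twopoint}.
\end{proof}

\subsection{Chains of moves}

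Fix a period as in Section~\ref{sec:matching}. The change of variable from $t$ to $u$ is bi-Lipschitz. On this period a feasible triple takes the form
\[
\delta_a(u)=b_a+F(u)+M(\ell_a(u)),\qquad\|\delta_a\|_{L^2[0,1]}\le Cn^{-1/2},
\]
where $b_a$ is the value of $b^\top\phi$, $F$ is $\dot f$ on the new clock, and $M=\dot m\circ L$. If a move from $a$ to $a'$ sends $u$ to $u'$, then
$b_a-b_{a'}+F(u)-F(u')=\delta_a(u)-\delta_{a'}(u')$.
For a chain $\xi$ of moves, let $b(\xi)$ be the sum of the differences $b_a-b_{a'}$ over its moves. Summing along the chain gives
\begin{equation}
\label{eq:chain}
b(\xi)+F(u)-F(\xi u)=\sum\pm\,\delta_a(\text{an increasing affine function of }u),
\end{equation}
with two terms on the right for each move.

Let $\rho\in\Gamma$ with $\rho>1$. Write $\rho$ as a product of generating ratios, and apply the factors below $1$ first. This gives a chain
\[
D(u)=\rho u,\qquad u\in[0,1/\rho],
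\]
whose intermediate times are at most $\rho u$. Next, follow the move in~\eqref{eq:overlap} by several copies of $D^{-1}$. This gives a chain
\[
E(u)=\lambda(u-u_0),\qquad u\in[u_0,u_1],
\]
in which $\lambda$ has been divided by a power of $\rho$. The map $S$ is unaffected, so \emph{from now on we take $\lambda\le u_0$}.

For a word $\xi$ in the letters $D$ and $E$, applied from left to right, let $|\xi|$ be its length and $\sigma_\xi$ its slope. Suppose that $\xi$ can be applied to some point so that each letter acts at a point of $[0,1]$, and each $E$ at a point of $[u_0,1]$. Then
\begin{equation}
\label{eq:expand}
\sigma_\xi\ge c(1+c)^{|\xi|}.
\end{equation}
To see this, put $e_0=\lambda u_0/2$ and use the metric $du/(u+e_0)$. The map $D$ expands it by $\rho(u+e_0)/(\rho u+e_0)$. The map $E$ expands it by $\lambda(u+e_0)/\{\lambda(u-u_0)+e_0\}\ge u/(u-u_0/2)$. Both factors exceed $1$ uniformly, and the metric is equivalent to $du$ on $[0,\rho]$.

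\subsection{Counting words}

In this subsection $u_0<u_1\le\min(1,\rho u_0)$. Let $g$ equal $D$ on $[0,u_0)$ and $E$ on $[u_0,u_1)$. An orbit of $g$ stops when it enters the \emph{hole} $[u_1,\rho u_0)$. The points whose orbits never stop, the \emph{survivors}, form the set $\{0\}\cup\bigcup_{j\ge0}\rho^{-j}\cK$, which has dimension $d$.

The \emph{cylinder} of a word $\xi$ is the interval of points whose first $|\xi|$ steps follow $\xi$. The word is \emph{admissible} if its cylinder is nonempty. By induction, an admissible word maps its cylinder onto an interval $[0,y)$, with $y=u_1$ for the empty word. Appending a letter acts on $y$ by
\begin{equation}
\label{eq:recursion}
D:\ y\mapsto\rho\min(y,u_0),\qquad E:\ y\mapsto\lambda\{\min(y,u_1)-u_0\},
\end{equation}
and $E$ may be appended exactly when $y>u_0$. Call a nonempty admissible word \emph{full} if $y=\rho u_0$. Call it \emph{primitive} if it is full and has no shorter full prefix. Let $Z(\alpha)$ be the sum of $\sigma_\xi^{-\alpha}$ over primitive words.

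\begin{lemma}
\label{lem:words}
The equation $Z(\alpha)=1$ has a unique positive root $d_*$. We have $d_*\le1$, with strict inequality if $u_1<\rho u_0$. For every $\alpha>d_*$, the sum of $\sigma_\xi^{-\alpha}$ over all admissible words is finite.
\end{lemma}

\begin{proof}
Call an admissible word \emph{unfinished} if none of its prefixes, including itself, is full. After a full word, the recursion~\eqref{eq:recursion} proceeds as it does from the empty word. Hence concatenations of primitive words are full, and every admissible word is such a concatenation (possibly empty) followed by an unfinished word.

If $\xi E$ is admissible, then $\xi D$ is full. So there is at most one unfinished word of each length. A word ending in $E$ is never full, so there is also at most one primitive word of each length. By~\eqref{eq:expand}, $Z$ is finite and continuous on $(0,\infty)$, and the corresponding sum over unfinished words is finite.

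The word $D$ is primitive, and so is $ED^j$ for a suitable $j$. Thus $Z(0+)\ge2$. Primitive words have disjoint cylinders in $[0,u_1)$, of lengths $\rho u_0/\sigma_\xi$. It follows that every $\sigma_\xi$ exceeds $1$, that $Z$ is strictly decreasing, and that $Z(1)\le u_1/(\rho u_0)$. This proves the claims about $d_*$. For $\alpha>d_*$, the sum over admissible words is at most $C\sum_{q\ge0}Z(\alpha)^q<\infty$.
\end{proof}

\begin{lemma}
\label{lem:measures}
Suppose that $u_1<\rho u_0$. Then $d=d_*$. For each $\alpha\in(0,d_*)$, there is a finite set $\Xi$ of full words whose vectors of letter counts span $\R^2$, and a basis of $\R^\Xi$ consisting of probability vectors, with the following property. Each vector $(p_\xi)$ in the basis has a probability measure $\mu$ on the survivors such that
\[
\mu=\sum_{\xi\in\Xi}p_\xi\,(\xi^{-1})_\#\mu,\qquad\mu(J)\le C|J|^\alpha\ \text{ for all intervals }J,
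\]
and all orbits starting in the support of $\mu$ stay in a compact subset of $(0,u_1)$. Here $\#$ denotes the image of a measure.
\end{lemma}

\begin{proof}
Choose finitely many primitive words whose values of $\sigma_\xi^{-\alpha}$ sum to more than $1$. Include $D$ and a word $\xi_0$ that begins with $E$. Let $\Xi$ consist of all concatenations of $q$ of these words, except $D^q$. For large $q$ we still have $\sum_\Xi\sigma_\xi^{-\alpha}>1$. The letter counts of $D^{q-1}\xi_0$ and $D^{q-2}\xi_0\xi_0$ are linearly independent. The probability vectors with $0<p_\xi<\sigma_\xi^{-\alpha}$ form a nonempty open subset of the simplex, so they contain a basis.

The contractions $\xi^{-1}$, $\xi\in\Xi$, send $[0,u_1]$ to disjoint compact subintervals of $[0,u_1)$. Let $\mu$ be the law of the limit of their independent random compositions with probabilities $p_\xi$ \citep{hutchinson}. It satisfies the stated identity and has no atoms. Suppose that $J$ meets its support in at least two points, and take the deepest interval of the construction that contains this intersection. Let $1/\sigma$ be its contraction ratio. Then $\mu(J)\le\sigma^{-\alpha}$. Also $|J|\ge c/\sigma$, because $J$ meets two intervals of the next level. This gives the bound on $\mu(J)$.

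The support omits $0$ because $D^q\notin\Xi$. An orbit that reaches $0$ stays there, whereas orbits from the support return to the support. These orbits therefore avoid $0$. Together they lie in finitely many affine images of the support, each a compact subset of $(0,u_1)$.

The mass distribution principle now gives $d\ge d_*$. Conversely, let $\alpha>d_*$. By~\eqref{eq:expand}, each survivor lies in a cylinder with $1/\epsilon<\sigma_\xi\le\rho/\epsilon$. By Lemma~\ref{lem:words} there are $O(\epsilon^{-\alpha})$ such cylinders, each of length at most $\rho\epsilon$. Hence $d\le d_*$.
\end{proof}

\subsection{The fractal upper bounds}

\begin{proof} (Theorem~\ref{thm:fractal}, upper bounds)\quad
Lemmas~\ref{lem:words} and~\ref{lem:measures} give $0<d<1$. By Theorem~\ref{thm:general}, it is enough to bound $b_a-b_{a'}$ over feasible triples. Fix $\alpha\in(0,d)$. Put $\eta_n=n^{-s/(2s+1-\alpha)}$ in case (i), and $\eta_n=n^{-1/2}(\log n)^{(1-\alpha)/2}$ in case (ii).

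\emph{Step 1: a trace inequality.} Let $\nu$ be a probability measure on a compact subset of $(0,1)$ with $\nu(J)\le C|J|^\alpha$. We claim that
\begin{equation}
\label{eq:trace}
\int|\delta_a|\,d\nu\le C\eta_n.
\end{equation}
Partition $[0,1]$ into equal intervals $J$ of length comparable to $\epsilon$, so that $\sum_J\nu(J)^2\le C\epsilon^\alpha$. By our choice of $\dot f$, the function $\delta_a$ is a bounded constant plus a fixed linear combination of the functions $\dot m\circ L\circ\ell_{a'}$.

In case (i), $L'=-e^{m(L)}$, so $\delta_a$ has $s$ bounded derivatives. Taylor's theorem and the equivalence of norms on polynomials of degree less than $s$ give $\sup_J|\delta_a|\le C\epsilon^{-1/2}\|\delta_a\|_{L^2(J)}+C\epsilon^s$. By Cauchy--Schwarz,
\[
\int|\delta_a|\,d\nu\le C\epsilon^{-(1-\alpha)/2}n^{-1/2}+C\epsilon^s.
\]
Take $\epsilon=n^{-1/(2s+1-\alpha)}$.

In case (ii), $\delta_a$ is holomorphic and uniformly bounded on a fixed neighborhood of $[0,1]$. By Bernstein's theorem \citep{devore}, polynomials of degree $N$ approximate it uniformly on $[0,1]$ within $Ce^{-cN}$. Choose such a polynomial $Q$ with $N\le C\log n$ and error at most $n^{-1/2}$. Then $\|Q\|_{L^2}\le Cn^{-1/2}$. Expansion in Legendre polynomials gives $\int_0^1u(1-u)Q'^2\le N(N+1)\int_0^1Q^2$. Moreover,
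\[
\sup_J|Q|\le C\epsilon^{-1/2}\|Q\|_{L^2(J)}+C\epsilon^{1/2}\|Q'\|_{L^2(J)}.
\]
The intervals charged by $\nu$ stay away from $0$ and $1$, so Cauchy--Schwarz gives $\int|Q|\,d\nu\le C\epsilon^{\alpha/2}(\epsilon^{-1/2}+N\epsilon^{1/2})n^{-1/2}$. Take $\epsilon=1/\log n$. This proves~\eqref{eq:trace}.

\emph{Step 2: cancelling the baseline.} Take $(p_\xi)$ and $\mu$ from Lemma~\ref{lem:measures}. Evaluate~\eqref{eq:chain} at $\xi^{-1}u$, integrate against $\mu(du)$, and average with weights $p_\xi$. The two terms in $F$ cancel by the identity for $\mu$. Each remaining term integrates some $\delta_a$ against an affine image of $\mu$. These images are supported in $(0,1)$, because the chains $D$ and $E$ have all their intermediate times in $(0,1)$ when they begin and end in $(0,u_1)$. So~\eqref{eq:trace} gives $|\sum_\xi p_\xi b(\xi)|\le C\eta_n$. The vectors $(p_\xi)$ form a basis and the letter counts span $\R^2$. Therefore
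\[
|b(D)|+|b(E)|\le C\eta_n.
\]

\emph{Step 3: all contrasts.} Let $a$ and $a'$ lie in the same arm, with $r_a/r_{a'}=\rho^j\ge1$. The move from $a$ to $a'$ and the chain $D^j$ are the same map on $[0,\rho^{-j}]$. Subtracting their identities~\eqref{eq:chain} and integrating gives $|b_a-b_{a'}-jb(D)|\le Cn^{-1/2}$. Thus all differences within an arm are $O(\eta_n)$. Finally, $b(E)$ is a difference between the arms minus a multiple of $b(D)$, so all differences are $O(\eta_n)$. Let $\alpha$ increase to $d$.
\end{proof}

\subsection{The fractal lower bounds}

The next lemma shows that a rough function of the level can imitate the treatment effect everywhere except near a set of dimension $d$.

\begin{lemma}
\label{lem:imitate}
Under the assumptions of Theorem~\ref{thm:fractal}, there is a vector $b$ with $v^\top b>0$ and the following property. For each $\alpha\in(d,1)$ and small $\epsilon$, there are a smooth function $M_\epsilon$ on $\R$ and a function $f_\epsilon$ of time such that
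\[
|f_\epsilon|\le C\log(1/\epsilon),\qquad|M_\epsilon^{(j)}|\le C_j\epsilon^{-j}\log(1/\epsilon)\ \text{ for all }j\ge0,
\]
\[
\|b^\top\phi+f_\epsilon+M_\epsilon(\Lambda)\|\le C\epsilon^{(1-\alpha)/2}\log(1/\epsilon).
\]
\end{lemma}

\begin{proof}
If $\theta\ne0$, take $b=\pm\beta$. Otherwise, take $b$ to be plus or minus the coordinate vector of the indicator of the first treatment. Choose the sign so that $v^\top b>0$. In both cases there is $k\in\{-1,0,1\}$ such that, in the second period, $b_a-k\log r_a$ depends only on the arm.

\emph{Step 1: an exact solution.} Set $F=0$ on the hole. Since $d<1$, almost every orbit of $g$ reaches the hole. We may therefore define $F$ almost everywhere on $[0,u_1)$ by
\[
F(u)=F(Du)-k\log\rho\ \text{ on }[0,u_0),\qquad F(u)=F(Eu)+k'\ \text{ on }[u_0,u_1).
\]
Extend $F$ to $(0,\infty)$ by the relation $F(\rho u)=F(u)+k\log\rho$, which then holds almost everywhere. By (S1), the quantity $b_a+F(u)$ is preserved by every move within an arm. Choose the constant $k'$ so that it is also preserved by the move between the two regimes in (S2). Every pair $(a,u)$ can be moved to the regime of (S2) in its own arm. Hence $b_a+F(u)$ depends only on $\ell_a(u)$, and we may define
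\[
M(\ell_a(u))=-b_a-F(u).
\]
Let $x_-<x_+$ be the two values of $x_a$, and let $x_{\max}=\max_a\ell_a(1)$. By overlap, we have defined $M$ almost everywhere on $[x_-,x_{\max}]$.

In the first period, the two arms have $\Lambda=x$ and $\Lambda=xx_+/x_-$, with $x\le x_-$. Extend $M$ to $(0,x_-)$ by $M(x)=M(xx_+/x_-)+k''$, where $k''$ is the corresponding first-period difference in $b^\top\phi$. Now $b^\top\phi(a,t)+M(\Lambda(a,t))$ is free of $a$ for almost every $t\in[0,\tau]$.

\emph{Step 2: its regularity.} Fix $\alpha'\in(d,\alpha)$. The points that follow a given word $\xi$ and then land in the hole form an interval, on which $F$ is a constant of size $O(|\xi|)$. By Lemma~\ref{lem:words}, there are $O(\epsilon^{-\alpha'})$ such intervals with $\sigma_\xi\le1/\epsilon$. By~\eqref{eq:expand}, these words have length $O(\log(1/\epsilon))$. Every other point of $[0,u_1)$ lies in one of the $O(\epsilon^{-\alpha'})$ cylinders with $1/\epsilon<\sigma_\xi\le\rho/\epsilon$, each of length at most $\rho\epsilon$.

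Up to signs and additive constants, $M$ on $[x_-,x_{\max}]$ consists of finitely many affine copies of pieces of $F$ on $[0,\rho u_0)$. On $[\epsilon,x_-)$ it consists of $O(\log(1/\epsilon))$ contracted copies of $M$ on $[x_-,x_+)$. So there is a union $Z_\epsilon$ of $O(\epsilon^{-\alpha})$ intervals of length $\epsilon$, containing $0$ and $x_{\max}$, such that $M$ is a constant of size $O(\log(1/\epsilon))$ on each component of $[0,x_{\max}]\setminus Z_\epsilon$.

\emph{Step 3: smoothing.} Replace $M$ by zero on $Z_\epsilon$ and outside $[0,x_{\max}]$. Let $M_\epsilon$ be its convolution with a fixed smooth probability density rescaled to $[-\epsilon,\epsilon]$. The derivative bounds follow, and $M_\epsilon=M$ at points of $[0,x_{\max}]$ farther than $\epsilon$ from $Z_\epsilon$. Let $f_\epsilon$ be minus the average over $a$ of $b^\top\phi+M_\epsilon(\Lambda)$. Then $b^\top\phi+f_\epsilon+M_\epsilon(\Lambda)$ is $O(\log(1/\epsilon))$ everywhere, and it vanishes outside a set of times of measure $O(\epsilon^{1-\alpha})$.
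\end{proof}

\begin{proof} (Theorem~\ref{thm:fractal}(i), lower bound)\quad
Fix $\alpha\in(d,1)$. Take $\epsilon=n^{-1/(2s+1-\alpha)}$ and $\eta=c\,\epsilon^s/\log(1/\epsilon)$, with $c$ small. By Lemma~\ref{lem:imitate}, the triple $\eta\,(b,f_\epsilon,M_\epsilon\circ L^{-1})$ is feasible in~\eqref{eq:modulus}. Hence $\omega_n(\psi)\ge\eta\,v^\top b$. Apply Theorem~\ref{thm:general} and let $\alpha$ decrease to $d$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:fractal}(ii), lower bound)\quad
Here the perturbed $L$ must again be a Laplace transform. Fix $\alpha\in(d,1)$ and $\zeta\in(0,1/2)$, and put
\[
N=\lfloor(\log n)^{1-\zeta}\rfloor,\qquad\epsilon=(\log n)^{-1+2\zeta},\qquad\eta=\frac{c\,n^{-1/2}\epsilon^{-(1-\alpha)/2}}{\log(1/\epsilon)}.
\]
Suppose that the law of $U$ dominates a multiple of Lebesgue measure on $[q,q+2q']$. Let $\Phi$ be the Laplace transform of the uniform law on $[q,q+q']$. Put $h=q'/N$ and $y(x)=(1-e^{-hx})/h$. On $[0,x_{\max}]$, this change of variable and its inverse have derivatives of each order bounded uniformly in $n$. Define $G$ by
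\[
G(y(x))=\frac{L'(x)}{\Phi(x)}\int_0^xM_\epsilon.
\]

By Jackson's theorem \citep{devore}, polynomials of degree less than $N$ approximate a function on a bounded interval uniformly within $C_jN^{-j}$ times its $C^j$ norm. For $G'$, this error is at most $C_j(\epsilon N)^{-j}\log(1/\epsilon)$, which is eventually below $\epsilon$ for a large fixed $j$. Integrating gives a polynomial $Q$ of degree at most $N$, with $Q(0)=0$ and $\|Q-G\|_{C^1}\le C\epsilon$. Put $V(x)=\Phi(x)Q(y(x))$. Then
\begin{equation}
\label{eq:V}
V(0)=0,\qquad(V/L')'=M_\epsilon+O(\epsilon)\ \text{ on }[0,x_{\max}].
\end{equation}

The polynomial $Q$ is $O(\log(1/\epsilon))$ on a fixed interval, so its coefficients are at most $C^N$. When $Q(y(x))$ is expanded in the functions $e^{-jhx}$, $0\le j\le N$, the absolute coefficients sum to at most $(C/h)^N=n^{o(1)}$. Each $\Phi(x)e^{-jhx}$ is the Laplace transform of a uniform density within $[q,q+2q']$. So $V$ is the Laplace transform of a signed density on that interval, with total mass zero and size $n^{o(1)}$. For large $n$, the function $\tilde L=L+\eta V$ is therefore the Laplace transform of a probability law on $[1/B,B]$.

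The function $V$ and its first two derivatives are $n^{o(1)}$ on compact sets. Hence, uniformly for $x\in[0,x_{\max}]$, we have $\tilde L^{-1}(L(x))=x-\eta V(x)/L'(x)+O(n^{-1+o(1)})$, and
\[
(\tilde m-m)(L(x))=\eta\left(\frac{V'}{L'}-\frac{L''V}{L'^2}\right)(x)+O(n^{-1+o(1)})=\eta M_\epsilon(x)+O(\eta\epsilon)
\]
by~\eqref{eq:V}. By Lemma~\ref{lem:imitate}, the parameters $(\beta+\eta b,\ f+\eta f_\epsilon,\ \tilde m)$ satisfy the hypothesis of Lemma~\ref{lem:twopoint} when the constant in $\eta$ is small. Thus $R_n\ge c\eta$. Let $\alpha$ decrease to $d$ and $\zeta$ decrease to $0$.
\end{proof}

\subsection{The root-$n$ rate}

Now $\rho u_0<u_1$. For $h\in L^2[0,1]$, define
\[
\cT h=\big(h-\rho^{-1}h\circ D,\ \ h-\lambda^{-1}h\circ E\big)\ \in\ L^2[0,1/\rho]\times L^2[u_0,u_1].
\]

\begin{lemma}
\label{lem:rigid}
The $L^2$ distance from $h$ to the affine functions is at most $C$ times the distance from $\cT h$ to the pairs of affine functions.
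\end{lemma}

\begin{proof}
\emph{Step 1: $\|h\|\le C\|\cT h\|$.} Consider the map $g$ with $u_1$ replaced by $\rho u_0$, so that there is no hole. On $[0,\rho u_0)$ we have $h=\mathcal Gh+e$, where $\mathcal Gh=(h\circ g)/g'$ and $\|e\|\le\|\cT h\|$. A change of variables on each cylinder gives $\|\mathcal G^N\|^2\le\sum_{|\xi|=N}\sigma_\xi^{-3}$, with the sum over admissible words. By Lemma~\ref{lem:words}, $\sum_\xi\sigma_\xi^{-2}<\infty$. Together with~\eqref{eq:expand}, this shows that $\|\mathcal G^N\|$ decays geometrically. So $h=\sum_N\mathcal G^Ne$ has norm at most $C\|\cT h\|$ on $[0,\rho u_0)$. Finitely many uses of the first component of $\cT h$ extend the bound to $[0,1]$.

\emph{Step 2: if both components of $\cT h$ are affine, then $h$ is affine.} Let the components have slopes $k_D$ and $k_E$. Let $\slope(J)$ be the least squares slope of $h$ on an interval $J$. Then
\[
\slope(J)=\slope(DJ)+k_D\ \text{ if }J\subset[0,1/\rho],\qquad\slope(J)=\slope(EJ)+k_E\ \text{ if }J\subset[u_0,u_1].
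\]
Choose $u_*>u_0$ and $\gamma>0$ with $\rho(u_*+\gamma)\le u_1$. Let $J$ have length less than $\gamma$ and left endpoint in $[0,\rho u_*]$. Apply $D$ if the left endpoint is below $u_*$, and apply $E$ otherwise. In each case $J$ lies in the required domain, and the new left endpoint is again in $[0,\rho u_*]$. Repeat until the length is at least $\gamma$, which happens by~\eqref{eq:expand}. The final length is below $\rho\gamma$, and the final slope is bounded because $h\in L^2$. If the procedure uses $N_D$ and $N_E$ steps of the two kinds, then
\[
\slope(J)=k_DN_D+k_EN_E+O(1),\qquad\log(1/|J|)=N_D\log\rho+N_E\log\lambda+O(1).
\]
With $k=k_D/\log\rho$ and $k'=k_E-k\log\lambda$, it follows that, uniformly in $J$,
\begin{equation}
\label{eq:slope}
\slope(J)=k\log(1/|J|)+k'N_E+O(1).
\end{equation}

For $J=[0,y]$ we have $N_E=0$. Hence $\slope([u_0,u_0+y])=\slope([0,\lambda y])+k_E=k\log(1/y)+O(1)$. On the other hand, when the procedure starts from $[u_0,u_0+y]$, the left endpoint never falls below $\min\{u_0,\lambda(u_*-u_0)\}>0$. Its runs of $D$ then have bounded length, so $N_E\to\infty$ as $y\to0$. Comparison with~\eqref{eq:slope} gives $k'=0$.

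Next, let $\chi$ be a smooth probability density with compact support in $(0,\rho u_*)$. Integration by parts gives, for small $y$,
\[
\int\chi(x)\,\slope([x,x+y])\,dx=-\int_0^16z(1-z)\int\chi'(x)h(x+yz)\,dx\,dz,
\]
which stays bounded as $y\to0$. By~\eqref{eq:slope}, $k=0$. So $k_D=k_E=0$, and $\cT h$ is a pair of constants. The functions $1$ and $u$ have images $(1-1/\rho,\,1-1/\lambda)$ and $(0,u_0)$ under $\cT$, and these span all pairs of constants. Since $\cT$ is injective by Step 1, $h$ is affine.

\emph{Step 3: stability.} By Step 1, $\cT$ has closed range. The sum of this range and the finite-dimensional space of affine pairs is also closed. So the operator induced by $\cT$ between the quotients by affine functions has closed range, and by Step 2 it is injective. The open mapping theorem shows that it is bounded below.
\end{proof}

\begin{proof} (Theorem~\ref{thm:rootn})\quad
Take a feasible triple, and put $h(u)=\int_0^uF$. Integrating~\eqref{eq:chain} for the chains $D$ and $E$ shows that $\cT h$ is within $Cn^{-1/2}$ of a pair of affine functions. By Lemma~\ref{lem:rigid}, $h$ is within $Cn^{-1/2}$ of an affine function. Call its slope $k$.

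Let $\bar M$ be an antiderivative of $M$. For every regime,
\[
b_au+h(u)+\frac{\bar M(\ell_a(u))-\bar M(x_a)}{r_a}=\int_0^u\delta_a=O(n^{-1/2}).
\]
So, in $L^2[x_a,x_a+r_a]$, the function $\bar M$ is within $Cn^{-1/2}$ of an affine function with slope $-(b_a+k)$. When two of these intervals have overlapping interiors, the two slopes must differ by $O(n^{-1/2})$. By connectedness, $|b_a-b_{a'}|\le Cn^{-1/2}$ for all $a$ and $a'$. This bounds $\omega_n(\psi)$, and Theorem~\ref{thm:general} completes the proof.
\end{proof}

\end{document}
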